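# On the sharp order of error bounds for affine and composite stochastic vector variational inequalities over polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract**

The D-gap function $g$ is known to give an error bound for the expected value (EV) formulation of a stochastic vector variational inequality when all mean mappings are strongly monotone. We study solvable problems with $m$ criteria over a polyhedron in $\mathbb R^n$ without this hypothesis. We ask for the least $\ell$ such that the distance to the solution set is $O(g^{1/(2\ell)})$ on bounded sets. For monotone affine mean mappings, the worst-case value of $\ell$ is exactly $n$ when $m=2$. For $1\le p=m-1\le n/3$, it lies between $(n/(3p))^p$ and $(3000n/p)^p$. The upper estimate follows from a Hölder error bound for arbitrary systems of bi-affine inequalities, and it also covers solvable expected residual models with finitely many affine scenarios. For mean mappings $A_j^\top G_j(A_jx)+b_j$, with $G_j$ Lipschitz and strongly monotone on bounded sets, the worst-case value is exactly a chain length determined by the matrices $A_j$, which is at most $\min\{m,n\}$. Corresponding upper and lower convergence rates are derived for the sample average approximation.

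**Keywords:** Stochastic vector variational inequality; D-gap function; Error bound; Łojasiewicz exponent; Sample average approximation

## 1 Introduction

Vector variational inequalities (VVIs), which go back to Giannessi [8], express optimality and equilibrium under several criteria. Monotone affine VVIs form a basic subclass, containing the optimality conditions of convex quadratic and of linear fractional vector optimization [24]. Random data lead to the following model.

Let $K\subseteq\mathbb R^n$ be nonempty, closed and convex, let $\xi$ be a random vector, and let $F_j(\cdot,\xi):\mathbb R^n\to\mathbb R^n$ for $j=1,\dots,m$. The stochastic vector variational inequality (SVVI) asks for $x\in K$ such that, almost surely,

$$\big((y-x)^\top F_1(x,\xi),\dots,(y-x)^\top F_m(x,\xi)\big)\notin-\operatorname{int}\mathbb R^m_+,\quad\forall y\in K. \tag{1}$$

Its expected value (EV) formulation replaces $F_j(x,\xi)$ by $\bar F_j(x):=\mathbb E[F_j(x,\xi)]$. We write $S$ for the solution set of the EV formulation.

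Zhao et al. [25] treated (1) by expected residual minimization. Dong–Tang–Qiu [7] used the D-gap function $g_{\alpha\beta}$ of [23] to obtain an unconstrained version (UERM). They also proved that $\operatorname{dist}(x,S)\le C\sqrt{g_{\alpha\beta}(x,\lambda)}$ for all weights $\lambda$, under hypotheses that make every $\bar F_j$ Lipschitz and strongly monotone. They left open the convergence rate of the sample average approximation (SAA). The related error bounds in [4, 20] likewise rest on strong monotonicity or strong convexity, while Deng–Yang [6] treat linear objectives.

For a single criterion and a polyhedral $K$, strong monotonicity is unnecessary. A Lipschitzian error bound holds on bounded sets for

(i) affine mappings, by Robinson [19];

(ii) composite mappings $A^\top G(Ax)+b$ with $G$ strongly monotone and Lipschitz, by the work of Bertsekas–Gafni [2], Luo–Tseng [15] and Tseng [21].

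To our knowledge, the vector counterparts of these two theorems have not been determined. For affine data, general Łojasiewicz inequalities [1, 14] give $\operatorname{dist}(x,S)^\ell\le C\sqrt{g_{\alpha\beta}(x,\lambda)}$, but their values of $\ell$ are at least exponential in $n$, even for two criteria.

We determine how large this *order* $\ell$ must be. Let $K$ be a polyhedron, let $S\ne\emptyset$, and let $x$ range over a bounded set.

- For affine mean mappings, the worst-case order is exactly $n$ if $m=2$. It lies between $(n/(3p))^p$ and $(3000n/p)^p$ if $1\le p=m-1\le n/3$. Hence it is $\Theta(n^{m-1})$ for each fixed $m$. The upper bounds need no monotonicity, and the lower bounds use monotone mappings.
- The same two-sided estimate holds for the distance to the zero set of the UERM objective, when that set is nonempty and there are finitely many affine scenarios. Here two strongly monotone scenarios already give the lower bound.
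- For composite mean mappings with given matrices $A_1,\dots,A_m$, not all zero, the worst-case order is exactly the length of the longest strictly increasing chain formed by successively adding their row spaces to $\{0\}$. For convex quadratic vector optimization the worst case is therefore $\min\{m,n\}$.

The main tool for the affine case is Theorem 3, a version of Hoffman's bound [10] in which the linear system depends affinely on $p$ further unknowns. Its proof uses the least slope on a level set, as in D'Acunto–Kurdyka [5], and bounds the algebraic degree of a minimum by deformation, as in Jeronimo–Perrucci–Tsigaridas [11]. The principle that a small amount of nonlinearity yields bounds polynomial in $n$ appears in Grigoriev–Pasechnik [9]. We obtain the exact power $n^p$ through two vertex reductions and a weighted Bézout count.

Section 2 fixes the notation and lists the results we quote. Section 3 deals with composite mappings and Sect. 4 with affine mappings. Section 5 derives SAA rates for the EV formulation, and Sect. 6 concludes.

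## 2 Preliminaries

Put $\Lambda:=\{\lambda\in\mathbb R^m_+:\sum_j\lambda_j=1\}$ and $F_\lambda:=\sum_j\lambda_j\bar F_j$. Let $N_K(x)$ be the normal cone of $K$ at $x\in K$, and define

$$r(x,\lambda):=\operatorname{dist}\big(-F_\lambda(x),N_K(x)\big).$$

By scalarization [13], a point $x\in K$ lies in $S$ if and only if $r(x,\lambda)=0$ for some $\lambda\in\Lambda$.

Fix $0<\alpha<\beta$. The D-gap function of the EV formulation is $g_{\alpha\beta}:=g_\alpha-g_\beta$, where

$$g_\gamma(x,\lambda):=\max_{y\in K}\Big\{(x-y)^\top F_\lambda(x)-\frac\gamma2\|x-y\|^2\Big\}.$$

The maximum is attained at $H_\gamma(x,\lambda):=\operatorname{Proj}_K(x-\gamma^{-1}F_\lambda(x))$. Using $F_j(\cdot,\xi)$ in place of $\bar F_j$ defines $g_{\alpha\beta}(x,\lambda,\xi)$. The UERM objective of [7] is

$$\theta(x,\lambda):=\mathbb E[g_{\alpha\beta}(x,\lambda,\xi)].$$

Its zero set $S_\theta\subseteq\mathbb R^n\times\Lambda$ consists of the pairs in which $x$ solves (1) with the same weight $\lambda$ in almost every scenario.

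We shall refer to the following assumptions.

(a) $K$ is a nonempty polyhedron.

(b) $\bar F_j(x)=A_j^\top G_j(A_jx)+b_j$ for each $j$, where $G_j$ is Lipschitz and strongly monotone on every bounded set.

(c) Each $\bar F_j$ is affine.

(d) $\mathbb E\|F_j(0,\xi)\|^2<\infty$, and $F_j(\cdot,\xi)$ has a Lipschitz constant $L_j(\xi)$ with $\mathbb E[L_j^2(\xi)]<\infty$.

The letters $c,C$ denote positive constants that may change from line to line. They may depend on the problem data and on the bounded set considered, but never on $x$ or $\lambda$.

**Definition 1** Let $S\neq\emptyset$ and $\ell\ge1$. The EV formulation has an *error bound of order* $\ell$ if, for each bounded $X\subset\mathbb R^n$, there is $C$ such that

$$\operatorname{dist}(x,S)^\ell\le C\sqrt{g_{\alpha\beta}(x,\lambda)},\quad\forall(x,\lambda)\in X\times\Lambda. \tag{2}$$

**Lemma 1** ([23], [7, Lemma 10]) *On $\mathbb R^n\times\Lambda$,*

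$$\frac{\beta-\alpha}2\|x-H_\beta(x,\lambda)\|^2\le g_{\alpha\beta}(x,\lambda)\le\frac{\beta-\alpha}2\|x-H_\alpha(x,\lambda)\|^2.$$

**Lemma 2** *Let the $\bar F_j$ be locally Lipschitz and $S\ne\emptyset$. An error bound of order $\ell$ holds if and only if, for each bounded $X$, there is $C$ with*

$$\operatorname{dist}(x,S)^\ell\le C\,r(x,\lambda),\quad\forall(x,\lambda)\in(K\cap X)\times\Lambda. \tag{3}$$

*Proof* If $x\in K$ and $v\in N_K(x)$, then $x=\operatorname{Proj}_K(x+v/\alpha)$. Hence $\|x-H_\alpha(x,\lambda)\|\le r(x,\lambda)/\alpha$, and (2) implies (3).

Conversely, let $x\in X$ and $\bar x:=H_\beta(x,\lambda)$. The point $\bar x$ stays in a bounded subset of $K$, and

$$\|x-\bar x\|\le C\sqrt{g_{\alpha\beta}(x,\lambda)},\qquad\beta(x-\bar x)-F_\lambda(x)\in N_K(\bar x). \tag{4}$$

Thus $r(\bar x,\lambda)\le C\|x-\bar x\|$, and (3) at $\bar x$ gives (2) at $x$. □

**Remark 1** If $K$ is bounded, (2) yields the global bound $\operatorname{dist}(x,S)\le C\big(g_{\alpha\beta}^{1/2}+g_{\alpha\beta}^{1/(2\ell)}\big)$ on $\mathbb R^n\times\Lambda$. Indeed, when $\operatorname{dist}(x,K)\ge1$ we have $\operatorname{dist}(x,S)\le(1+\operatorname{diam}K)\|x-H_\beta(x,\lambda)\|$.

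All our lower bounds for the EV formulation take the following form.

**Definition 2** Let $S\ne\emptyset$. A *slow curve of order* $\ell$ is a bounded family $(x(t),\lambda(t))\in K\times\Lambda$, defined for small $t>0$, such that

$$\operatorname{dist}(x(t),S)\ge ct,\qquad\eta(t)v-F_{\lambda(t)}(x(t))\in N_K(x(t)).$$

Here $v$ is a fixed unit vector, and $\eta$ is continuous with $\eta(t)/t^\ell\to1$ as $t\downarrow0$.

By Lemma 2, a slow curve of order $\ell$ rules out every error bound of smaller order.

**Lemma 3** *Let $P(b):=\{x:Bx\le b\}$.*

(i) ([10]) *If $P(b)\neq\emptyset$, then $\operatorname{dist}(x,P(b))\le H\|(Bx-b)_+\|$ for all $x$. One may take for $H$ the largest value of $1/\sigma_{\min}(B_I)$ over sets $I$ of linearly independent rows.*

(ii) ([16]) *There is $C$, depending only on $B$, with the following property. If a linear function is minimized over $P(b)$ at $x$ and has a minimizer over $P(b')$, then it has a minimizer $x'$ over $P(b')$ with $\|x-x'\|\le C\|b-b'\|$.*

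**Lemma 4** (Bihomogeneous Bézout theorem [18]) *Consider $\nu$ polynomials on $\mathbb C^p\times\mathbb C^{\nu-p}$ with bidegrees at most $(a_i,b_i)$. The number of their isolated common zeros is at most the coefficient of $U^pV^{\nu-p}$ in $\prod_i(a_iU+b_iV)$.*

We also use standard facts from [3]: semialgebraic choice, the semialgebraic Sard theorem, and the behavior of a semialgebraic function of one variable near $0^+$. On some interval $(0,s_0)$ such a function is analytic and monotone, and it either vanishes identically or is asymptotic to $as^\kappa$ with $a\ne0$ and $\kappa\in\mathbb Q$.

## 3 Error bounds for composite mappings

For $J\subseteq\{1,\dots,m\}$, let $W_J:=\sum_{j\in J}\operatorname{range}A_j^\top$. Let $h$ be the largest $k$ for which there are indices $j_1,\dots,j_k$ with

$$\{0\}\subsetneq W_{\{j_1\}}\subsetneq W_{\{j_1,j_2\}}\subsetneq\dots\subsetneq W_{\{j_1,\dots,j_k\}}.$$

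Put $h:=1$ if all $A_j$ vanish. Clearly $h\le\min\{m,n\}$.

The scalar error bound for a fixed weight is not uniform in that weight, even for constant mappings. The next lemma avoids this difficulty by letting the weight move.

**Lemma 5** *Assume* (a), (b) *and $S\ne\emptyset$, and let $X$ be bounded. Let $x\in K\cap X$, let $\lambda\in\Lambda$ have support $J$, and let $\tau\in(0,1]$ satisfy $W_{\{j:\lambda_j\ge\tau\}}=W_J$. Then*

$$\operatorname{dist}(x,S)\le C\,r(x,\lambda)/\tau,$$

*where $C$ does not depend on $x$, $\lambda$ or $\tau$.*

*Proof* Write $\varepsilon:=r(x,\lambda)$, $W:=W_J$, $\mathcal N:=N_K(x)$ and $b_\lambda:=\sum_j\lambda_jb_j$. Only finitely many pairs $(J,\mathcal N)$ occur, so constants depending on them are uniform. Since $\operatorname{dist}(\cdot,S)$ is bounded on $X$, we may assume that $\varepsilon/\tau$ is below a suitably small constant.

*Part 1. Correcting the weight.* Since $F_\lambda(x)-b_\lambda\in W$, we have $\operatorname{dist}(-b_\lambda,W+\mathcal N)\le\varepsilon$. Consider the linear system

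$$\lambda'\in\Lambda,\qquad\operatorname{supp}\lambda'\subseteq J,\qquad-b_{\lambda'}\in W+\mathcal N.$$

If it were infeasible, compactness would bound $\varepsilon$ away from zero. By Lemma 3(i), it therefore has a solution with $\|\lambda'-\lambda\|\le C\varepsilon$. In particular, $\lambda_j'\ge\tau/2$ whenever $\lambda_j\ge\tau$.

The affine space $-F_{\lambda'}(x)+W$ meets $\mathcal N$, and its point $-F_{\lambda'}(x)$ is within $C\varepsilon$ of $\mathcal N$. A second application of Lemma 3(i) gives a vector $e$ with

$$e\in W,\qquad\|e\|\le C\varepsilon,\qquad e-F_{\lambda'}(x)\in\mathcal N. \tag{5}$$

*Part 2. Solving in $W$.* Let $\Pi$ be the orthogonal projector onto $W$, and put $u:=\Pi x$. For $w\in W$ define

$$T(w):=\sum_j\lambda_j'A_j^\top G_j(A_jw),\qquad\varphi(w):=\inf\{b_{\lambda'}^\top y:y\in K,\ \Pi y=w\}.$$

Then $F_{\lambda'}(y)=T(\Pi y)+b_{\lambda'}$. By the hypothesis on $\tau$, the mapping $T$ is strongly monotone with modulus $c\tau$ on the closed unit ball $U$ of $W$ centered at $u$. By (5),

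$$b_{\lambda'}^\top y\ge b_{\lambda'}^\top x+(e-T(u))^\top(\Pi y-u),\quad\forall y\in K.$$

Hence $\varphi$ is a proper polyhedral convex function, $x$ attains $\varphi(u)$, and $e-T(u)\in\partial\varphi(u)$.

Let $\iota_U$ be the indicator function of $U$. Brouwer's theorem, applied to $w\mapsto\operatorname{prox}_{\varphi+\iota_U}(w-T(w))$, gives $u'\in U$ with $-T(u')\in\partial(\varphi+\iota_U)(u')$. Monotonicity of this subdifferential yields

$$c\tau\|u'-u\|^2\le(T(u')-T(u))^\top(u'-u)\le\|e\|\,\|u'-u\|.$$

Thus $\|u'-u\|\le C\varepsilon/\tau<1$, and so $-T(u')\in\partial\varphi(u')$.

Every minimizer $x'$ of the linear program defining $\varphi(u')$ now satisfies $-F_{\lambda'}(x')\in N_K(x')$, and hence lies in $S$. By Lemma 3(ii), one of these minimizers satisfies $\|x'-x\|\le C\|u'-u\|$. □

**Theorem 1** *Assume* (a), (b) *and $S\ne\emptyset$. Then the EV formulation has an error bound of order $h$.*

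*Proof* We verify (3). Put $\varepsilon:=r(x,\lambda)$ and $\delta:=\operatorname{dist}(x,S)$, and suppose that $\delta>0$. Relabel the criteria so that $\lambda_1\ge\dots\ge\lambda_m$.

Let $j_1<\dots<j_k$ be the indices $j$ at which $W_{\{1,\dots,j\}}\ne W_{\{1,\dots,j-1\}}$. Then $k\le h$. Set $\tau_i:=\lambda_{j_i}$, $j_{k+1}:=m+1$ and $\tau_{k+1}:=0$. Let $\lambda^{(i)}$ be obtained by setting the entries of index at least $j_{i+1}$ to zero and normalizing. Then $\|\lambda^{(i)}-\lambda\|_1\le2m\tau_{i+1}$, so

$$r(x,\lambda^{(i)})\le\varepsilon+C\tau_{i+1}. \tag{6}$$

If $1\le i\le k$ and $\tau_i>0$, Lemma 5 applies to $\lambda^{(i)}$ with $\tau=\tau_i$ and gives

$$\delta\tau_i\le C(\varepsilon+\tau_{i+1}).$$

This inequality is trivial if $\tau_i=0$. Since $\delta$ is bounded, descending induction on $i$ yields $\delta^k\tau_1\le C\varepsilon$. Consequently $\delta^h(\varepsilon+\tau_1)\le C\varepsilon$.

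It remains to show that $\varepsilon+\tau_1\ge c$. If $j_1=1$, then $\tau_1\ge1/m$. Otherwise $\lambda^{(0)}$ is defined and is supported on criteria with $A_j=0$. Since $x\notin S$, the polytope $\operatorname{conv}\{-b_j:A_j=0\}$ is disjoint from $N_K(x)$. There are finitely many normal cones, so the distance between these two sets is at least a fixed $c>0$. Now (6) with $i=0$ gives the claim. □

The order $h$ cannot be improved for any choice of the matrices.

**Theorem 2** *Let $A_1,\dots,A_m$ be given and not all zero. There are a subspace $K$ and vectors $b_j$ such that the problem with $\bar F_j(x)=A_j^\top A_jx+b_j$ has a slow curve of order $h$.*

*Proof* Relabel so that the spaces $W_k:=W_{\{1,\dots,k\}}$, $0\le k\le h$, increase strictly. Choose unit vectors $v_k\in W_k\cap W_{k-1}^\perp$, and put $v_0:=0$ and $M_j:=A_j^\top A_j$. Define

$$K:=\operatorname{span}\{v_1,\dots,v_h\},\qquad b_j:=-v_{j-1}\ \ (j\le h),\qquad b_j:=v_h\ \ (j>h).$$

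Then $0\in S$, because $\bar F_1(0)=0$. For $k\le h$ we have $\bar F_k(y)\in W_k$, so $v_i^\top\bar F_k(y)=0$ for $i>k$.

The linear forms $l_k(y):=v_k^\top\bar F_k(y)=v_k^\top M_ky$ satisfy $l_k(v_i)=0$ for $i>k$. Also $l_k(v_k)>0$, since otherwise $v_k$ would be orthogonal to $W_k$. Hence some $\bar x\in K$ has $l_k(\bar x)=1$ for all $k$. Put $x(t):=t\bar x$.

Suppose that $y\in K$ is close to $0$ and that all $l_k(y)$ are positive. Given $\lambda\in\Lambda$, let $k$ be the largest index in its support. Then $v_{\min\{k,h\}}^\top F_\lambda(y)>0$, so $F_\lambda(y)\notin K^\perp$. Thus $y\notin S$, which proves $\operatorname{dist}(x(t),S)\ge ct$.

The $h\times h$ matrix $T_{ik}:=v_i^\top\bar F_k(x(t))$ is upper triangular. Its diagonal entries equal $t$, its superdiagonal entries are $-1+O(t)$, and its other entries are $O(t)$. Set $\omega_h:=t^{h-1}$ and, successively for $i=h-1,\dots,1$,

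$$\omega_i:=-t^{-1}\sum_{k>i}T_{ik}\omega_k=t^{i-1}(1+O(t)).$$

Then $T\omega=(0,\dots,0,t^h)^\top$. Extend $\omega$ by zeros and normalize it to obtain $\lambda(t)$. Definition 2 holds with $v=v_h$ and $\eta(t)=t^h/\sum_i\omega_i$. □

**Remark 2** We have $h=1$ exactly when all nonzero $A_j$ have the same kernel. This condition is therefore necessary and sufficient for an error bound of order one to hold for all solvable problems satisfying (a) and (b) with the given matrices. It covers mean–variance models, and multicriteria traffic models in path flows in which each link cost mapping is either constant or Lipschitz and strongly monotone.

At the other extreme, gradients of convex quadratic functions satisfy (b) and can have $h=\min\{m,n\}$. So Robinson's theorem already fails for two convex quadratic objectives in the plane.

## 4 Error bounds for affine mappings

### 4.1 Systems of bi-affine inequalities

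A function of $(x,\lambda)\in\mathbb R^n\times\mathbb R^p$ is *bi-affine* if it is affine in each of $x$ and $\lambda$ separately. In this subsection $\lambda$ is not restricted to a simplex. Put

$$D(n,p):=3\cdot36^p\binom{4n+3p+3}{p}.$$

For $1\le p\le n$ the binomial coefficient is at most $(10\mathrm en/p)^p$, so

$$D(n,p)\le(3000\,n/p)^p. \tag{7}$$

We begin with a degree estimate whose exponential factor involves only $p$ and the number of variables left free by the equations.

**Lemma 6** *Let $\mathbb F$ be a subfield of $\mathbb R$, and write $z=(\lambda,w)\in\mathbb R^p\times\mathbb R^q$. Let $E=(E_1,\dots,E_k)$ consist of polynomials over $\mathbb F$ of bidegree at most $(1,1)$, and let $P_i$ be finitely many polynomials over $\mathbb F$ of bidegree at most $(1,2)$. Suppose that*

$$Y:=\{z:E(z)=0,\ P_i(z)\le0\text{ for all }i\}$$

*is compact, and that $w_1$ attains its minimum $w_1^*$ over $Y$ at a point $z^*$ where $\nabla E$ has rank $k$. Then $w_1^*$ is algebraic over $\mathbb F$, of degree at most*

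$$B:=4^p\,3^{q-k}\binom{p+q+k}{p}.$$

*Proof* Add to the $P_i$ the inequalities of a box with integer bounds that contains $Y$. For each set $I$ of indices, define a polynomial self-map of $\mathbb C^{p+q+k}$ by

$$\Phi_I(z,\mu):=\Big(\nabla\sum_{i\in I}P_i^2(z)+\sum_{l=1}^k\mu_l\nabla E_l(z),\ E(z)\Big).$$

*Part 1.* We claim that there is a nonzero polynomial $Q_I$ over $\mathbb F$, of degree at most $B$ in its last variable, such that

$$Q_I(\Phi_I(z,\mu),w_1)\equiv0. \tag{8}$$

If the components of $\Phi_I$ are algebraically dependent, take a relation among them.

Otherwise the field extension $\mathbb F(z,\mu)/\mathbb F(\Phi_I)$ is finite, and its degree is the number of points in a generic complex fiber of $\Phi_I$. Substituting $\mu_l^3$ for each $\mu_l$ multiplies this degree by $3^k$. After the substitution, consider bidegrees with respect to $\lambda$ and $(w,\mu)$. They are at most $(1,4)$ for the $p$ derivatives in $\lambda$, at most $(2,3)$ for the $q$ derivatives in $w$, and at most $(1,1)$ for $E$.

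By Lemma 4, a generic fiber of the substituted map has at most $4^p3^q\binom{p+q+k}p$ points. The original extension therefore has degree at most $B$. Clearing denominators in the minimal polynomial of $w_1$ gives (8).

*Part 2.* The critical values of $E$ lie in the zero set of a nonzero real polynomial $\Delta$. Let $e$ be the coordinate vector of $w_1$. Choose rational vectors $a,a'$ such that $\Delta(a')\ne0$ and $Q_I(-e-a,a',\cdot)\not\equiv0$ for all $I$. For small $t>0$, the vector $t^2a'$ is then a regular value of $E$. By the implicit function theorem, the set $\{E=t^2a'\}$ contains a point within $O(t^2)$ of $z^*$.

The function $G:=\sum_i(P_i)_+^2$ is continuously differentiable and grows at least quadratically. Let $z^t$ minimize $G(z)+(te+t^2a)^\top z$ over $\{E=t^2a'\}$. Comparison with the point just found gives

$$G(z^t)+(te+t^2a)^\top z^t\le tw_1^*+O(t^2).$$

It follows that $z^t$ is bounded, that $G(z^t)\to0$, and that $\limsup_{t\downarrow0}w_1^t\le w_1^*$. All limit points of $z^t$ lie in $Y$, so $w_1^t\to w_1^*$.

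The Lagrange multiplier rule gives $\mu^t$ with

$$\Phi_I(z^t,\mu^t)=(-te-t^2a,\ t^2a'),\qquad I=\{i:P_i(z^t)>0\}.$$

Pass to a sequence $t\downarrow0$ along which $I$ is constant. By (8), the polynomial $R(t,T):=Q_I(-te-t^2a,t^2a',T)$ vanishes at $(t,w_1^t)$. It is nonzero because $R(1,\cdot)\not\equiv0$. Divide $R$ by the largest power of $t$ that divides it, and let $t\to0$. This leaves a nonzero polynomial over $\mathbb F$ of degree at most $B$ that vanishes at $w_1^*$. □

**Theorem 3** *Let $f_1,\dots,f_M$ be bi-affine on $\mathbb R^n\times\mathbb R^p$, let $f:=\max_if_i$, and suppose that $Z:=\{z:f(z)\le0\}$ is nonempty. For every bounded set $X$ there is $C$ such that*

$$\operatorname{dist}(z,Z)^{D(n,p)}\le Cf(z)_+,\quad\forall z\in X.$$

*Proof* Write $D:=D(n,p)$. Add to the system the inequalities of a box that contains $X$ and meets $Z$. This leaves $f_+$ unchanged on $X$ and can only shrink $Z$. We may thus assume that $f$ is coercive. For $s>0$, define

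$$\varphi(s):=\min\Big\{\Big\|\sum_iy_i\nabla f_i(z)\Big\|_\infty:\ f(z)=s,\ y\ge0,\ \sum_iy_i=1,\ y_i(f_i(z)-s)=0\ \ \forall i\Big\}. \tag{9}$$

The feasible set is nonempty and compact, and $\varphi$ is semialgebraic.

*Part 1. The growth of $\varphi$.* Choose minimizers $(z(s),y(s))$ semialgebraically. On some interval $(0,s_0)$ they are analytic and the support of $y(s)$ is constant. Differentiating $f_i(z(s))=s$ on this support gives

$$1=\sum_iy_i(s)\nabla f_i(z(s))^\top z'(s)\le\varphi(s)\|z'(s)\|_1.$$

The coordinates of $z(s)$ are bounded and monotone near $0$. Hence $\varphi>0$ there and $1/\varphi$ is integrable. After decreasing $s_0$, the function $\varphi$ is analytic on $(0,s_0)$ and

$$\varphi(s)=as^\kappa(1+o(1)),\qquad a>0,\quad\kappa<1. \tag{10}$$

*Part 2. The degree of $\varphi(s)$.* Let $\mathbb F_0$ be the countable field generated by the coefficients of the $f_i$. Fix $s\in(0,s_0)$. We show that $\varphi(s)$ has degree at most $D$ over $\mathbb F_0(s)$.

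Take a minimizer $(x,\lambda,y)$ in (9), and put $\sigma:=\varphi(s)$. Note that $\nabla_xf_i$ depends only on $\lambda$, whereas $\nabla_\lambda f_i$ depends only on $x$. We modify the minimizer twice.

First fix $(\lambda,y)$, and move $x$ to a vertex of the polytope defined by these conditions:

- $f_i(x,\lambda)\le s$ for all $i$, with equality on $\operatorname{supp}y$;
- the $p$ coordinates of $\sum_iy_i\nabla_\lambda f_i$ keep their values.

The objective in (9) does not change. At a vertex there are $n$ independent active constraints, and at most $p$ of them come from the second group. We can therefore select $k_1\ge n-p$ active equations

$$f_i(x,\lambda)=s \tag{11}$$

whose gradients in $x$ are independent.

Next fix $(x,\lambda)$, and move $y$ to a vertex of the polytope of probability vectors, supported in the old support, that satisfy these conditions:

- $\|\sum_iy_i\nabla_xf_i\|_\infty\le\sigma$;
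- the $p$ coordinates of $\sum_iy_i\nabla_\lambda f_i$ keep their values.

We still have a minimizer. Let $J$ be the new support. In the variables $y_J$ the active constraints have rank $|J|$, so $|J|\le n+p+1$. For the same reason we can select $k_2\ge|J|-p$ active equations among

$$\sum_{i\in J}y_i=1,\qquad\sum_{i\in J}y_i\,\partial_{x_l}f_i=\pm\sigma\quad(1\le l\le n) \tag{12}$$

whose gradients in $y_J$ are independent.

Now regard $\lambda$ and $w:=(\sigma,x,y_J)$ as variables, so that $q=n+|J|+1$. Let $E$ consist of the $k=k_1+k_2$ selected equations. They have bidegree at most $(1,1)$. Their gradients are independent at our minimizer, since (11) does not involve $y_J$ and (12) does not involve $x$.

Let the $P_i$ express the following conditions: $f_i\le s$ for all $i$, with equality on $J$; $y_J$ is a probability vector; and $\|\sum_{i\in J}y_i\nabla f_i\|_\infty\le\sigma\le L$, for an integer $L\ge\varphi(s)$. These polynomials have bidegree at most $(1,2)$.

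The resulting set $Y$ is compact and contains our minimizer, and each of its points is feasible in (9). Thus $\min_Y\sigma=\varphi(s)$. Moreover,

$$q-k\le2p+1,\qquad p+q+k\le p+2(n+|J|)+1\le4n+3p+3.$$

Lemma 6 gives the asserted degree bound.

*Part 3. The denominator of $\kappa$.* By Part 2, for each $s\in(0,s_0)$ there is a nonzero $Q\in\mathbb F_0[U,T]$ with $\deg_TQ\le D$ and $Q(s,\varphi(s))=0$. There are only countably many such polynomials, so one of them serves for uncountably many $s$. By analyticity, it satisfies $Q(s,\varphi(s))\equiv0$ on $(0,s_0)$.

In view of (10), two distinct monomials of $Q$ must have the same order as $s\to0$. That is, $i+j\kappa=i'+j'\kappa$ for integers with $0<|j-j'|\le D$. Since $\kappa<1$, we obtain $\kappa\le1-1/D$. Decreasing $s_0$ again, we have

$$\varphi(s)\ge c_0s^{1-1/D}\quad\text{on }(0,s_0).$$

*Part 4. The error bound.* Put $\psi:=f_+^{1/D}$. At a point where $0<f<s_0$, let $v$ be the element of least Euclidean norm in the convex hull of the active gradients. The derivative of $f$ in the direction $-v/\|v\|$ equals $-\|v\|\le-\varphi(f)$. So the derivative of $\psi$ in this direction is at most $-c_0/D$.

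Given $z$ with $f(z)<s_0$, let $z'$ minimize $\psi+\frac{c_0}{2D}\|\cdot-z\|$. Then $f(z')<s_0$, and the preceding estimate forces $z'\in Z$. Therefore $\operatorname{dist}(z,Z)\le(2D/c_0)\psi(z)$. Points of $X$ with $f(z)\ge s_0$ are covered by enlarging $C$. □

### 4.2 The EV and UERM formulations

**Theorem 4** *Assume* (a), *and put $D:=D(n,m-1)$.*

(i) *If* (c) *holds and $S\ne\emptyset$, the EV formulation has an error bound of order $D$.*

(ii) *Suppose that $\xi$ has finite support, that every $F_j(\cdot,\xi)$ is affine, and that $S_\theta\neq\emptyset$. Then on each bounded subset of $\mathbb R^n\times\Lambda$,*

$$\operatorname{dist}\big((x,\lambda),S_\theta\big)^D\le C\sqrt{\theta(x,\lambda)}.$$

*Proof* Statement (i) follows from (ii) with the single scenario $(\bar F_1,\dots,\bar F_m)$.

To prove (ii), let $\bar x^\xi$ be the point $H_\beta(x,\lambda)$ computed in scenario $\xi$. Let $K^\xi$ be the smallest face of $K$ containing it, and write $N_K(\bar x^\xi)=\{v:B^\xi v\le0\}$, with one fixed matrix for each face. Consider the following system in $(x',\lambda')$:

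$$\lambda'\in\Lambda,\qquad x'\in K^\xi,\qquad-B^\xi\sum_j\lambda_j'F_j(x',\xi)\le0\quad\text{for all }\xi. \tag{13}$$

After elimination of $\lambda_m'$, it is bi-affine with $p=m-1$. Its solutions lie in $S_\theta$, because $N_K(\bar x^\xi)\subseteq N_K(x')$ for $x'\in K^\xi$. By (4), the pair $(x,\lambda)$ violates (13) by at most $C\sqrt{\theta(x,\lambda)}$.

Only finitely many systems (13) occur. Theorem 3 applies to the feasible ones. For an infeasible one, the violation is bounded away from zero on bounded sets, and the conclusion follows by enlarging $C$. □

The lower bounds realize the classical chain $t_{j+1}=t_j^d$ (see [12]) in the weights.

**Theorem 5** *Let $p:=m-1\ge1$ and $K=\mathbb R^n$.*

(i) *If $n\ge3p$, there are monotone affine mappings $\bar F_j$ with a slow curve of order*

$$\Big\lfloor\frac{n+p}{2p}\Big\rfloor^p\ge\Big(\frac n{3p}\Big)^p.$$

(ii) *If $n\ge p$, there is a problem with two scenarios, strongly monotone affine mappings and $S_\theta\ne\emptyset$, for which the exponent $D$ in Theorem 4(ii) cannot be replaced by any number below $(\lfloor n/p\rfloor+1)^p$.*

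*Proof* (i) Put $d:=\lfloor(n+p)/(2p)\rfloor\ge2$. Take variables $u_{j,i}$ for $1\le j\le p$ and $1\le i<d$, and set $u_{j,0}:=1$. Define $E(u,\lambda)\in\mathbb R^{pd}$ by

$$\begin{aligned}E_{j,i}&:=\lambda_mu_{j,i}-\lambda_ju_{j,i-1}&&(i<d),\\E_{j,d}&:=\lambda_ju_{j,d-1}-\lambda_{j+1}&&(j<p),\\E_{p,d}&:=\lambda_pu_{p,d-1}.\end{aligned}$$

Write $E(u,\lambda)=\sum_{j=1}^m\lambda_j(L_ju+c_j)$. For $w\in\mathbb R^{pd}$, let

$$\bar F_j(u,w):=(-L_j^\top w,\ L_ju+c_j).$$

These mappings have skew-symmetric linear parts and so are monotone. They use $p(2d-1)\le n$ variables, and we extend them by zero in any remaining coordinates. The weight $\lambda_m=1$ shows that $0\in S$.

At any solution, $E(u,\lambda)=0$. We have $\lambda_m>0$, since otherwise the equations $E_{j,1}=0$ would give $\lambda=0$. With $t_j:=\lambda_j/\lambda_m$, the equations become

$$u_{j,i}=t_j^i,\qquad t_{j+1}=t_j^d\ \ (j<p),\qquad t_p^d=0.$$

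Thus $u=0$ on $S$.

Now take $t_j:=t^{d^{j-1}}$, $u_{j,i}:=t_j^i$ and $w:=0$. This point is at distance at least $t$ from $S$. The only nonzero component of $F_\lambda$ there is $\lambda_mt^{d^p}$, and $\lambda_m\to1$. Finally, $d\ge(n-p)/(2p)\ge n/(3p)$.

(ii) Put $d:=\lfloor n/p\rfloor$. Take variables $x_{j,i}$ for $1\le j\le p$ and $1\le i\le d$, with $x_{j,0}:=1$. Let $t_j:=\lambda_j/4$ for $j\le p$, and $t_{p+1}:=0$.

In the first scenario, let the weighted mapping have components $x_{j,i}-t_jx_{j,i-1}$ and act as the identity on any remaining coordinates. In the second, equally likely scenario, add $t_jx_{j,d}-t_{j+1}$ to component $(j,1)$. Both expressions are affine in $\lambda$, so their values at the vertices of $\Lambda$ define the $F_j(\cdot,\xi)$. Each Jacobian is within $1/2$ of the identity in operator norm, so each mapping is strongly monotone.

We have $\theta=0$ exactly when $x_{j,i}=t_j^i$ and $t_j^{d+1}=t_{j+1}$ for all $i,j$, and the remaining coordinates vanish. Hence $S_\theta$ is the single point $x=0$, $\lambda_m=1$. The choice $t_j:=t^{(d+1)^{j-1}}$ and $x_{j,i}:=t_j^i$ gives $\|x\|\ge t$ and $\sqrt\theta=O(t^{(d+1)^p})$. □

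**Remark 3** Theorems 4 and 5, together with (7), give the two-sided estimates announced in Sect. 1.

When $n\ge3$ and $m-1>n/3$, the worst-case order for the monotone affine EV formulation is $2^{\Theta(n)}$. For the lower bound, use Theorem 5(i) with $p=\lfloor n/3\rfloor$ and repeat criteria. For the upper bound, Carathéodory's theorem writes $F_\lambda(x)$ as a convex combination of at most $n+1$ of the $\bar F_j(x)$. A solvable subproblem with that many criteria has order at most $D(n,n)$, and an unsolvable one has a D-gap function bounded away from zero on bounded sets.

### 4.3 Two criteria

For $m=2$ the worst case can be found exactly. The example below is a monotone matrix pencil of high index; see [17] for a study of such pencils.

**Theorem 6** *Let $m=2$. If* (a) *and* (c) *hold and $S\ne\emptyset$, the EV formulation has an error bound of order $n$. For each $n\ge2$, some monotone affine problem has a slow curve of order $n$.*

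*Proof* *Part 1. The upper bound.* Write $F_\lambda(x)=M(t)x+q(t)$ for $\lambda=(1-t,t)$. If (3) fails for $\ell=n$, there are bounded $x^k\in K$ and $t_k\in[0,1]$ whose distances $\delta_k:=\operatorname{dist}(x^k,S)$ and residuals $\varepsilon_k$ satisfy $\delta_k^n/\varepsilon_k\to\infty$. In particular, $\varepsilon_k\to0$.

Passing to a subsequence, we may assume that $x^k$ converges, that $t_k\to t_*$, and that all $x^k$ lie in the relative interior of one face $K'$, with normal cone $\mathcal N$. Put $s_k:=|t_k-t_*|$.

Fix a box containing all $x^k$. Let $P(t)\subseteq S$ consist of the points $y$ of this box with $y\in K'$ and $-M(t)y-q(t)\in\mathcal N$. In coordinates on the affine hull of $K'$, write $P(t)=\{y:B(t)y\le b(t)\}$ with $B,b$ affine in $t$. The limit of $x^k$ lies in $P(t_*)$, so Lemma 3(i) gives

$$\delta_k\le C(\varepsilon_k+s_k).$$

Since $\delta_k/\varepsilon_k\to\infty$, for large $k$ we have

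$$0<\delta_k\le Cs_k. \tag{14}$$

Every minor of the augmented matrix $(B(t),b(t))$ has degree at most $n$ in $t$. If $\dim K'<n$, this follows from the number of columns. If $\dim K'=n$, then $\mathcal N=\{0\}$, and only $n$ rows, up to sign, depend on $t$. Along a further subsequence, one of the following cases occurs.

*Case (i): $P(t_k)=\emptyset$.* By the theorems of Farkas and Carathéodory, there is a unit vector $y\ge0$, supported on independent rows of $(B(t_k),b(t_k))$, with $y^\top B(t_k)=0$ and $y^\top b(t_k)<0$. These rows have a nonzero maximal minor. Its absolute value, and hence their least singular value, is at least $cs_k^n$. Therefore

$$cs_k^n\le-y^\top b(t_k)=y^\top\big(B(t_k)x^k-b(t_k)\big)\le C\varepsilon_k.$$

With (14), this gives $\delta_k^n\le C\varepsilon_k$.

*Case (ii): $P(t_k)\ne\emptyset$, and every minor of $B(t)$ that is not identically zero vanishes at $t_*$ to order at most $n-1$.* Lemma 3(i) gives $\delta_k\le C\varepsilon_k/s_k^{n-1}$. With (14), we again obtain $\delta_k^n\le C\varepsilon_k$.

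*Case (iii): $P(t_k)\ne\emptyset$, and some minor of $B(t)$ vanishes to order exactly $n$.* Then $\dim K'=n$ and $\det M(t)=a(t-t_*)^n$ with $a\ne0$. By Cramer's rule, the entries of $-M(t)^{-1}q(t)$ are polynomials of degree at most $n$ divided by $(t-t_*)^n$. They are bounded along $t_k$, so they form a constant vector $x^*$. Thus $M(t)x+q(t)=M(t)(x-x^*)$ for all $t$.

The bounded numbers $a_k:=\|x^k-x^*\|$ satisfy $a_k\le C\varepsilon_k/s_k^n$. Applying Lemma 3(i) to $P(t_*)$, we find

$$\delta_k\le C\|M(t_*)(x^k-x^*)\|\le C(\varepsilon_k+s_ka_k).$$

Since $(s_ka_k)^n\le Cs_k^na_k\le C\varepsilon_k$, this gives $\delta_k^n\le C\varepsilon_k$.

Each case contradicts the choice of the sequence.

*Part 2. The lower bound.* Let $K=\mathbb R^n$. Put $\omega_i:=\lambda_1$ for even $i$ and $\omega_i:=\lambda_2$ for odd $i$. With the conventions $x_0:=0$ and $x_{n+1}:=-x_n$, define

$$F_\lambda(x)_i:=\omega_{i-1}x_{i-1}-\omega_ix_{i+1},\quad1\le i\le n.$$

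This mapping is linear in $x$ and satisfies $x^\top F_\lambda(x)=\omega_nx_n^2\ge0$. Hence both criteria are monotone.

For $\lambda=(0,1)$ the mapping is invertible. For $\lambda=(1,t)/(1+t)$ with $t\ge0$, components $2,\dots,n$ vanish exactly on the multiples of the vector $x(t)$ given by

$$x_{2i+1}(t)=t^i,\qquad x_{2i}(t)=-t^{n-i}.$$

The first component of $F_\lambda(x(t))$ equals $t^n/(1+t)$. It follows that $S$ is the first coordinate axis. Since $\operatorname{dist}(x(t),S)\ge t$, we have a slow curve of order $n$. □

## 5 Convergence rate of the SAA approach

Let $\xi_1,\dots,\xi_N$ be independent copies of $\xi$. Let $S_N$ be the solution set of the VVI with mappings $F_j^N:=\frac1N\sum_iF_j(\cdot,\xi_i)$. For a bounded set $X$, put

$$e_N(X):=\sup_{x\in S_N\cap X}\operatorname{dist}(x,S),\qquad\sup\emptyset:=0.$$

**Theorem 7**

(i) *If* (d) *holds and the EV formulation has an error bound of order $\ell$, then $e_N(X)=O_{\mathbb P}(N^{-1/(2\ell)})$ for every compact $X$.*

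(ii) *Suppose that the EV formulation has a slow curve of order $\ell$, with unit vector $v$, and that $X$ is a compact set containing it. Let $F_j(x,\xi):=\bar F_j(x)-\xi v$, where $\xi$ is standard normal. Then for some $c>0$ and all large $N$,*

$$\mathbb P\big(e_N(X)\ge cN^{-1/(2\ell)}\big)\ge\frac18.$$

*Proof* (i) A class of functions indexed by a bounded subset of $\mathbb R^n$, with a square-integrable envelope and Lipschitz constant, is Donsker [22, Example 19.7]. Therefore

$$\Delta_N:=\max_j\sup_{x\in X}\|F_j^N(x)-\bar F_j(x)\|=O_{\mathbb P}(N^{-1/2}).$$

Each $x\in S_N\cap X$ satisfies $r(x,\lambda)\le\Delta_N$ for some $\lambda\in\Lambda$. Now apply (3).

(ii) With probability greater than $1/8$, the sample mean $\bar\xi_N$ lies in $[N^{-1/2},2N^{-1/2}]$. On this event, for large $N$, continuity gives $t\ge cN^{-1/(2\ell)}$ with $\eta(t)=\bar\xi_N$. Then $x(t)\in S_N$, and $\operatorname{dist}(x(t),S)\ge ct$. □

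The examples in Theorems 2, 5(i) and 6 are affine, so with this noise they satisfy (d). We obtain the following.

**Corollary 1** *Among problems satisfying* (a), (d) *and $S\neq\emptyset$, the worst-case rate of $e_N(X)$ in probability is*

(i) *$N^{-1/(2h)}$ under* (b), *for any given matrices $A_j$ that are not all zero;*

(ii) *$N^{-1/(2n)}$ for two monotone affine mean mappings and $n\ge2$;*

(iii) *$N^{-1/\Theta(n^{m-1})}$ for a fixed number $m\ge2$ of monotone affine mean mappings and $n\ge3(m-1)$.*

## 6 Concluding remarks

Over a polyhedron, affine and composite mappings both admit a Lipschitzian local error bound when there is one criterion. With several criteria the two classes separate. In the composite class the order never exceeds $m$, whereas in the monotone affine class it grows like $n^{m-1}$ for fixed $m$.

These losses are not specific to the D-gap function. Consider any residual that is locally Lipschitz in $(x,\bar F_1(x),\dots,\bar F_m(x))$ and vanishes whenever these data satisfy the VVI. Along a slow curve of order $\ell$ it is $O(t^\ell)$, because subtracting $\eta(t)v$ from every criterion makes $x(t)$ a solution.

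Our results concern exponents only, and Sect. 5 concerns the distance from $S_N$ to $S$ but not the reverse distance. The following questions remain open:

(i) the exact worst-case order for monotone affine problems with $m\ge3$;

(ii) effective estimates of the constant $C$;

(iii) conditions on a distribution with infinite support under which Theorem 4(ii) has an analogue.
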